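# A forward-backward method for two accretive operators in arbitrary Banach spaces: exact conditions for converging with the regularization path

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity forward-backward algorithm of Qin, Ansari and Yao in an arbitrary real Banach space. The operator $B$ is $m$-accretive and $I-\beta A$ is nonexpansive. The steps $r_n\in(0,\beta]$ converge, possibly to zero, the weights $\alpha_n$ satisfy $\sum\alpha_n=\infty$ and $\alpha_n/r_n\to0$, and the errors are summable or $o(\alpha_n)$. We determine exactly the parameter sequences for which, in all such problems, strong convergence of the regularization path implies that of the iterates. We do the same for the converse implication. For constant steps, both implications hold when $\alpha_n\sim c/n$ is given by $c/n$ for large $n$, and both fail when $n\alpha_n\to0$. For constant steps, power weights and no errors, we also find the sharp rate of the iterates when the path converges at a Hölder rate.

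## 1. INTRODUCTION

Zeros of an $m$-accretive operator $B$ are the fixed points of its resolvents $J_s=(I+sB)^{-1}$. Iterating the resolvents gives the proximal point algorithm [15], which in general does not converge in norm. Norm convergence is usually obtained by pulling the iterates towards an anchor, either implicitly, along the path of Browder [5], or explicitly, by the iteration of Halpern [10]. Reich [14] proved that the path converges in uniformly smooth spaces. Shioji and Takahashi [16] deduced convergence of the iteration from that of the path when the norm is uniformly Gâteaux differentiable. See [18] for viscosity versions and [1] for resolvent iterations.

For the problem

$$0\in Ax+Bx, \tag{1.1}$$

strongly convergent forward-backward methods were given in uniformly convex and $q$-uniformly smooth spaces by López, Martín-Márquez, Wang and Xu [12]; see also [6]. Qin, Ansari and Yao [13] considered the scheme

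$$y_n=(1-\alpha_n)x_n+\alpha_nf(x_n),\qquad x_{n+1}=J_{r_n}(y_n-r_nAy_n+e_n), \tag{1.2}$$

where $f$ is a contraction. They proved strong convergence when the space is $q$-uniformly smooth with constant $K_q$, $A$ is $\alpha$-inverse strongly accretive, (1.1) is solvable, and

- (a) $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$;
- (b) $0<a\le r_n\le b<(q\alpha/K_q)^{1/(q-1)}$ and $\sum|r_{n+1}-r_n|<\infty$;
- (c) $\sum\|e_n\|<\infty$.

This excludes $L^1$, $C(K)$ and polyhedral norms. The recent results [4, 8, 9] for anchored iterations with nonexpansive maps in general spaces estimate residuals, and do not give convergence of the iterates. Lions' argument [11] keeps Halpern's iterates close to the path in any norm, but it needs $|\alpha_{n+1}-\alpha_n|=o(\alpha_n^2)$, which excludes $\alpha_n=1/n$. Vigeral [17] has related results for slow parametrizations.

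The closest work comes from game theory. Ziliotto [19] proved a Tauberian theorem relating the discounted and the $n$-stage values of nonexpansive operators. In [20] he gave sufficient conditions for more general weights, based on piecewise constant approximation. His device of freezing the parameter on short intervals is used in Theorems 3.1(i) and 3.2 below. For constant steps and no errors, these two statements are close to his results.

In this paper, we treat (1.2) with no assumption on the space, allowing variable and vanishing steps. Under the standing assumptions (H), (P) and (E) of Section 2, we prove the following.

1. If the path converges, then so do the iterates, provided that a regularity condition (R) holds. For uniformly Gâteaux differentiable norms and steps bounded away from zero, bounded variation may replace (R). This statement contains the main theorem of [13].
2. If the iterates converge, then so does the path, provided that a second condition (S) holds.
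3. Each condition is necessary. Every parameter sequence violating it admits a counterexample.
4. For constant steps, power weights and no errors, a Hölder rate for the path gives a rate for the iterates, whose order is optimal over all Banach spaces.

To our knowledge, the exact characterizations and the sharp rates are new even for $A=0$. The third result also shows that (a)–(c) do not suffice in general spaces, even when the path converges.

Section 2 contains the assumptions and the lemmas. Section 3 contains the main theorems and applications to semialgebraic problems and Lax–Oleinik operators, where convergence of the path is automatic.

## 2. PRELIMINARIES

Let $E$ be a real Banach space. An operator $B\subset E\times E$ is accretive if $\|x-x'\|\le\|x-x'+s(b-b')\|$ for all $(x,b),(x',b')\in B$ and $s>0$. It is $m$-accretive if, in addition, $R(I+sB)=E$ for all $s>0$. Its graph is then closed and its resolvents $J_s$ are nonexpansive. We assume throughout:

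**(H)** $C\subset E$ is nonempty, closed and convex; $B$ is $m$-accretive with $D(B)\subset C$; $A:C\to E$ is such that $I-\beta A$ is nonexpansive for some $\beta>0$; $f:C\to C$ is a $\kappa$-contraction; and $x_0\in C$.

**(P)** $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$, $0<r_n\le\beta$, $r_n\to r\in[0,\beta]$, and $\lambda_n:=\alpha_n/r_n\to0$.

Put $\nu=1-\kappa$. The map $A$ is $2/\beta$-Lipschitz. For $0<s\le\beta$, the map $T_s=J_s(I-sA):C\to C$ is nonexpansive, and its fixed points are the solutions of (1.1).

For a finite interval $Q$ of nonnegative integers and $\lambda\ge0$, write

$$\omega(Q)=\sum_{n\in Q}\alpha_n,\qquad \rho(Q)=\sum_{n\in Q}r_n,\qquad \Delta(Q,\lambda)=\sum_{n\in Q}|\alpha_n-\lambda r_n|.$$

Since $\alpha_n\to0$, we can fix consecutive intervals $I_1,I_2,\dots$, called *blocks*, which cover all large $n$, on which $\alpha_n\le\frac12$, and which satisfy $\frac12\le\omega(I_k)\le1$. Our standing assumption on the errors is:

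**(E)** $\sum_{n\in I_k}\|e_n\|\to0$ as $k\to\infty$.

It holds if $\sum\|e_n\|<\infty$ or $\|e_n\|=o(\alpha_n)$.

Let $\Delta_m(I)$ be the minimum of $\sum_Q\Delta(Q,\mu_Q)$ over all partitions of $I$ into at most $m$ intervals $Q$ and all numbers $\mu_Q\ge0$. The two conditions that we characterize are:

**(R)** $\displaystyle\lim_{m\to\infty}\limsup_{k\to\infty}\Delta_m(I_k)=0$.

**(S)** $\displaystyle\liminf_{\lambda\to0^+}\ \sup_Q\big(\varepsilon\lambda\rho(Q)-\Delta(Q,\lambda)\big)>0$ for every $\varepsilon\in(0,1)$.

The supremum in (S) includes the empty interval. Condition (R) says that on each block $\lambda_n$ is close to a step function with boundedly many steps. Condition (S) says that $\lambda_n$ stays for some time near every small value.

**Lemma 2.1.** *For $0<\lambda\le1/\beta$ there is a unique $z=z_\lambda\in D(B)$ such that*

$$\lambda(f(z)-z)\in A\big(z+r\lambda(f(z)-z)\big)+Bz. \tag{2.1}$$

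*If (1.1) is solvable, then $\{z_\lambda\}$ is bounded. If $z_\lambda$ converges as $\lambda\to0$, its limit solves (1.1).*

*Proof.* For $r>0$, (2.1) is equivalent to $z=T_r((1-r\lambda)z+r\lambda f(z))$. For $r=0$ and $s=(\lambda+1/\beta)^{-1}$, it is equivalent to

$$z=J_s\big(\tfrac s\beta(I-\beta A)z+s\lambda f(z)\big).$$

Put $s=r$ in the first case. In both cases the right side is a $(1-\nu s\lambda)$-contraction of $C$, and it moves a solution $p$ of (1.1) by at most $s\lambda\|f(p)-p\|$. This gives existence, uniqueness and $\|z_\lambda-p\|\le\|f(p)-p\|/\nu$. The last assertion follows because $B$ is closed and $A$ is continuous. □

We call $\{z_\lambda\}$ the *regularization path*. Its convergence always means norm convergence as $\lambda\to0$.

**Lemma 2.2.** *Put $M_\lambda=\|f(z_\lambda)-z_\lambda\|$ and $\theta_n=2|r_n-r|/\beta$. The sequence (1.2) satisfies*

$$\|x_{n+1}-z_\lambda\|\le(1-\nu\alpha_n)\|x_n-z_\lambda\|+M_\lambda\big(5|\alpha_n-\lambda r_n|+\theta_n\alpha_n\big)+\|e_n\|. \tag{2.2}$$

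*Proof.* Write $z=z_\lambda$, $g=f(z)-z$, $y=z+r\lambda g$ and $y'=z+\alpha_ng$. Then $y,y'\in C$ and

$$\|x_{n+1}-T_{r_n}y'\|\le\|y_n-y'\|+\|e_n\|\le(1-\nu\alpha_n)\|x_n-z\|+\|e_n\|.$$

By (2.1), $z=J_{r_n}(z+r_n\lambda g-r_nAy)$. Hence

$$\begin{aligned}\|T_{r_n}y'-z\|&\le M_\lambda\Big(|\alpha_n-\lambda r_n|+\frac{2r_n}{\beta}|\alpha_n-\lambda r|\Big)\\&\le M_\lambda\big(3|\alpha_n-\lambda r_n|+\theta_n\lambda r_n\big).\end{aligned}$$

Now use $\lambda r_n\le\alpha_n+|\alpha_n-\lambda r_n|$ and $\theta_n\le2$. □

**Lemma 2.3.** *If $d_n,c_n\ge0$ and $d_{n+1}\le(1-\nu\alpha_n)d_n+c_n$ for large $n$, then*

$$\limsup_nd_n\le K_\nu\limsup_k\sum_{n\in I_k}c_n,\qquad K_\nu=1+(1-e^{-\nu/2})^{-1}.$$

*Proof.* For a late block $I_k=[i,j)$, put $c=\sum_{n\in I_k}c_n$. Then $d_j\le e^{-\nu/2}d_i+c$, and $d_n\le d_i+c$ for $n\in I_k$. Iterate the first inequality and apply the second. □

**Lemma 2.4.** *(i) If $|\lambda_{n+1}-\lambda_n|\le L\alpha_n\lambda_n$ for some $L>0$ and all large $n$, then (R) and (S) hold. This covers $\alpha_n=cn^{-p}$ and $r_n=c'n^{-p'}$ for large $n$, where $0\le p'<p\le1$.*

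*(ii) If $r_n\equiv r$ and $n\alpha_n\to0$, then (R) and (S) both fail.*

*Proof.* (i) Fix $h\in(0,1)$. Let $Q=[i,j)$ with $i$ large and $\omega(Q)\le h$. Then $|\log(\lambda_n/\lambda_i)|\le2Lh$ on $Q$. Since $|\alpha_n-\lambda r_n|=\alpha_n|1-\lambda/\lambda_n|$, we get

$$\Delta(Q,\lambda)\le(e^{3Lh}-1)\,\omega(Q)\quad\text{whenever }|\log(\lambda/\lambda_i)|\le Lh.$$

Every late block splits into at most $1+2/h$ such intervals, which proves (R).

Since $\lambda_n\to0$ and $\lambda_{n+1}/\lambda_n\to1$, every small $\lambda$ admits a large $i$ as above. Choose $j$ with $h/2\le\omega(Q)\le h$. As $\lambda\rho(Q)\ge\omega(Q)-\Delta(Q,\lambda)$, for sufficiently small $h$ we have

$$\varepsilon\lambda\rho(Q)-\Delta(Q,\lambda)\ge\big(\varepsilon-2(e^{3Lh}-1)\big)\omega(Q)\ge\varepsilon h/4.$$

This proves (S).

(ii) Put $t=\lambda r$, and call $n$ exceptional if $t/2\le\alpha_n\le2t$. All other indices satisfy $|\alpha_n-t|\ge\frac12\max\{\alpha_n,t\}$. Let $N\ge1$ and $\eta_N=\sup_{n\ge N}n\alpha_n$. For $t>0$, at most $2\eta_N/t$ indices $n\ge N$ are exceptional, and for $t=0$ none is. Thus $\Delta(Q,\lambda)\ge\omega(Q)/2-2\eta_N$ for $Q\subset[N,\infty)$. It follows that $\liminf_k\Delta_m(I_k)\ge\frac14$ for every $m$.

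For small $\lambda$, all exceptional indices are at least $N$. Then $\frac12\lambda\rho(Q)-\Delta(Q,\lambda)\le\eta_N$ for every $Q$, so (S) fails. □

**Lemma 2.5** ([18]). *Let $E$ be uniformly smooth, let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$, and let $g:C\to C$ be a contraction. As $t\to0$, the solution of $w=tg(w)+(1-t)Tw$ converges strongly to the point $\bar x=Proj_{F(T)}g(\bar x)$, where $Proj_{F(T)}$ is the sunny nonexpansive retraction.*

The last lemma produces our examples. Let $F$ be $C[0,1]$, $\ell^\infty$ or $\mathbb R$, and give $E=F\times F$ the maximum norm. We write $y=(y_+,y_-)$, identify $x\in F$ with $(x,x)$, and put $u=(1,-1)$.

**Lemma 2.6.** *Let $W_s:E\to F$ $(s>0)$ and $\Pi:F\to F$ be nonexpansive. Suppose that*

$$W_s(x+sb)=x+sW_1b,\qquad \Pi\big(\Pi V+\theta(V-\Pi V)\big)=\Pi V$$

*for all $x,V\in F$, $b\in E$ and $s,\theta>0$. Then the maps $J_s=\Pi W_s$ are the resolvents of an $m$-accretive operator on $E$.*

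*Proof.* Let $B$ consist of all pairs $(x,b)$ with $x=J_sy$ and $b=(y-x)/s$, where $y\in E$ and $s>0$. For such a pair, $V:=W_sy=x+sW_1b$. Hence, for every $s'>0$,

$$J_{s'}(x+s'b)=\Pi\big(x+\tfrac{s'}s(V-x)\big)=x.$$

Since $J_{s'}$ is nonexpansive, $B$ is accretive. Finally, $y\in(I+sB)J_sy$ for all $y$ and $s$. □

## 3. MAIN RESULTS

**Theorem 3.1.** *Let $E$ be a real Banach space and assume (H), (P) and (E). Suppose that the regularization path converges to $\bar x$, and that one of the following holds:*

*(i) condition (R);*

*(ii) the norm is uniformly Gâteaux differentiable, $r>0$, and $\sum(|\alpha_{n+1}-\alpha_n|+|r_{n+1}-r_n|)<\infty$.*

*Then the sequence (1.2) converges strongly to $\bar x\in(A+B)^{-1}(0)$.*

*Proof.* By Lemma 2.1, $\bar x$ solves (1.1).

(i) Fix $m$. In each block, choose a partition and numbers $\mu_Q$ attaining $\Delta_m(I_k)$. Since $\Delta(Q,\mu)=\sum_{n\in Q} r_n|\lambda_n-\mu|$, each $\mu_Q$ lies between $\min_Q\lambda_n$ and $\max_Q\lambda_n$. Put $\mu_n=\mu_Q$ for $n\in Q$. Then $0<\mu_n\to0$, so $z_{\mu_n}\to\bar x$.

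Let $M$ be a bound for $\{M_\lambda\}$. By (2.2), $d_n=\|x_n-z_{\mu_n}\|$ satisfies the recursion of Lemma 2.3 with

$$c_n=M\big(5|\alpha_n-\mu_nr_n|+\theta_n\alpha_n\big)+\|e_n\|+\|z_{\mu_{n+1}}-z_{\mu_n}\|.$$

The last term tends to zero and is nonzero for at most $m$ indices of each block. Thus $\sum_{n\in I_k}c_n\le5M\Delta_m(I_k)+o(1)$, and

$$\limsup_n\|x_n-\bar x\|\le5MK_\nu\limsup_k\Delta_m(I_k).$$

Letting $m\to\infty$ completes this case.

(ii) This case follows the classical argument of [16, 13]. By Lemma 2.3, the distance from $x_n$ to the error-free iterates tends to zero, so we may assume $e_n=0$. By induction,

$$\|x_n-\bar x\|\le\max\{\|x_0-\bar x\|,\ \|f(\bar x)-\bar x\|/\nu\}.$$

The identity $T_ty=J_s(T_ty+\frac st(y-T_ty)-sAy)$ gives

$$\|T_sy-T_ty\|\le|1-s/t|\,\|y-T_ty\|. \tag{3.1}$$

Hence, for some constant $K$,

$$\|x_{n+1}-x_n\|\le(1-\nu\alpha_n)\|x_n-x_{n-1}\|+K(|\alpha_n-\alpha_{n-1}|+|r_n-r_{n-1}|).$$

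Lemma 2.3 gives $\|x_{n+1}-x_n\|\to0$, and then (3.1) gives $\|y_n-T_ry_n\|\to0$.

Let $\mathfrak J$ be the normalized duality mapping. Put $g_\lambda=f(z_\lambda)-z_\lambda$ and $w_\lambda=z_\lambda+r\lambda g_\lambda$. Since $z_\lambda=T_rw_\lambda$,

$$\begin{aligned}\|w_\lambda-y_n\|^2\le{}& r\lambda\langle g_\lambda,\mathfrak J(w_\lambda-y_n)\rangle+\|w_\lambda-y_n\|^2\\&+\|T_ry_n-y_n\|\,\|w_\lambda-y_n\|.\end{aligned}$$

Therefore $\limsup_n\langle g_\lambda,\mathfrak J(y_n-w_\lambda)\rangle\le0$. The map $\mathfrak J$ is norm-to-weak\* uniformly continuous on bounded sets. Letting $\lambda\to0$, we obtain

$$\limsup_n\langle f(\bar x)-\bar x,\mathfrak J(y_n-\bar x)\rangle\le0.$$

Finally,

$$\begin{aligned}\|x_{n+1}-\bar x\|^2&\le\|y_n-\bar x\|^2\\&\le(1-\nu\alpha_n)\|x_n-\bar x\|^2+2\alpha_n\langle f(\bar x)-\bar x,\mathfrak J(y_n-\bar x)\rangle,\end{aligned}$$

and Lemma 2.3 applies. □

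Next we prove the converse. Solvability of (1.1) is not assumed.

**Theorem 3.2.** *Let $E$ be a real Banach space and assume (H), (P), (E) and (S). If the sequence (1.2) converges strongly to $x$, then the regularization path converges to $x$, and $x$ solves (1.1).*

*Proof.* Fix $0<\varepsilon<\nu/20$. By (S), there is $\eta>0$ such that every small $\lambda$ admits an interval $Q$ with $\varepsilon\lambda\rho(Q)-\Delta(Q,\lambda)\ge2\eta$. Deleting the indices below $N$ lowers the left side by at most $\varepsilon\lambda\beta N$. We can therefore choose $Q=Q_\lambda=[i,j)$ such that $i\to\infty$ as $\lambda\to0$ and

$$\varepsilon\lambda\rho(Q)-\Delta(Q,\lambda)\ge\eta.$$

It follows that $\omega(Q)\ge\lambda\rho(Q)-\Delta(Q,\lambda)\ge\lambda\rho(Q)/2$. Hence $\omega(Q)\ge\eta$ and $\Delta(Q,\lambda)\le2\varepsilon\omega(Q)$.

Below, $o(1)$ refers to $\lambda\to0$. Put $D=\|x-z_\lambda\|$ and $\xi=\sup_{n\ge i}\|x_n-x\|=o(1)$. The interval $Q$ meets at most $2+2\omega(Q)$ blocks, so (E) gives $\sum_{n\in Q}\|e_n\|=o(1)\omega(Q)$. Summing (2.2) over $Q$, we find

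$$\nu\,\omega(Q)(D-\xi)\le2\xi+M_\lambda(10\varepsilon+o(1))\,\omega(Q)+o(1)\,\omega(Q).$$

Divide by $\omega(Q)\ge\eta$ and use $M_\lambda\le\|f(x)-x\|+2D$. This yields

$$\limsup_{\lambda\to0}\|x-z_\lambda\|\le\frac{10\varepsilon\|f(x)-x\|}{\nu-20\varepsilon}.$$

Let $\varepsilon\to0$ and apply Lemma 2.1. □

We now show that neither condition can be weakened, for any parameter sequence.

**Theorem 3.3.** *Let $\{\alpha_n\}$ and $\{r_n\}$ satisfy (P).*

*(i) If (R) fails, there are data satisfying (H) in $C[0,1]\times C[0,1]$ for which the path converges and the sequence (1.2) diverges.*

*(ii) If (S) fails, there are data satisfying (H) in $\ell^\infty\times\ell^\infty$ for which the sequence (1.2) converges and the path diverges.*

*In both cases $A=0$, $f$ is constant, $e_n=0$, and (1.1) is solvable.*

*Proof.* We use the notation of Lemma 2.6, with $C=E$, $A=0$, $f\equiv u$, $x_0=0$ and $e_n=0$. The iterates and the path then lie in $F$, and $z_\lambda=J_1((1-\lambda)z_\lambda+\lambda u)$.

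(i) *Step 1: a family of operators.* Let $F=C[0,1]$, and let $\delta\ge0$ be continuous on $[0,1]$ with $\delta(0)=0$. Define

$$(W_sy)(t)=\max\{y_+(t)-st,\ y_-(t)+st\},\qquad \Pi V=\min\{V,m_V\},$$

where $m_V=\min_t(\delta(t)+V(t))$. These maps are nonexpansive, and the first identity of Lemma 2.6 is clear.

For the second identity, put $V_\theta=\Pi V+\theta(V-\Pi V)$. Then $V_\theta=V$ where $V\le m_V$, and $V_\theta>m_V$ elsewhere. Every minimizer of $\delta+V$ lies in the first set. Hence $m_{V_\theta}=m_V$ and $\Pi V_\theta=\Pi V$. We thus obtain an $m$-accretive operator $B_\delta$.

For $x\in F$, we have $W_s((1-\alpha)x+\alpha u)(t)=(1-\alpha)x(t)+|\alpha-st|$. So, for small $\lambda$, $z_\lambda=\Pi V$ with $V(t)=(1-\lambda)z_\lambda(t)+|\lambda-t|$. Since $\min\Pi V\ge\min V$, we get $z_\lambda\ge0$. From $z_\lambda(\lambda)\le V(\lambda)$ we get $z_\lambda(\lambda)=0$. Finally, $z_\lambda\le\delta(\lambda)+V(\lambda)$. Thus

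$$\|z_\lambda\|\le\delta(\lambda), \tag{3.2}$$

and the path converges to $0$.

The iterates are nonnegative and satisfy

$$x_{n+1}(t)=\min_{t'\in[0,1]}\big\{(1-\alpha_n)x_n(t')+|\alpha_n-r_nt'|+\delta(t')\mathbf 1_{t'\ne t}\big\}. \tag{3.3}$$

Taking $t'=0$ shows that $\|x_n\|\le1$ for all $n$.

Let $I=[i,j)$ be an interval with $\omega(I)\le1$ on which $\alpha_n\le\frac12$. Then $\prod_{n\in I}(1-\alpha_n)\ge4^{-\omega(I)}\ge\frac14$. Starting from $t_j=0$ and choosing minimizers backwards in (3.3), we obtain $t_{j-1},\dots,t_i\in[0,1]$ such that

$$4x_j(0)\ge\Sigma:=\sum_{n\in I}\big(|\alpha_n-r_nt_n|+\delta(t_n)\mathbf 1_{t_n\ne t_{n+1}}\big). \tag{3.4}$$

A *run* is a maximal subinterval of $I$ on which $t_n$ is constant. Since $t_j=0$, each run with value $t>0$ contributes $\delta(t)$ to $\Sigma$, in addition to the terms $|\alpha_n-r_nt|$.

*Step 2: the choice of $\delta$.* Since (R) fails and $\Delta_m$ is nonincreasing in $m$, there is $\varepsilon\in(0,1]$ such that, for each $m$, infinitely many blocks satisfy $\Delta_m\ge\varepsilon$. Using $\lambda_n\to0$, choose inductively blocks $K_k$, intervals $L_k$ and numbers $0<a_k<b_k\le\frac12$, with $K_1<L_1<K_2<L_2<\cdots$, such that

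$$\Delta_{2k}(K_k)\ge\varepsilon,\qquad b_k=2\max_{n\in K_k}\lambda_n,\qquad a_k\rho(K_k)\le\varepsilon/2,$$

$$\omega(L_k)\ge k,\qquad 2b_{k+1}<\lambda_n<a_k/2\quad(n\in L_k).$$

The intervals $[a_k/2,2b_k]$ are disjoint and tend to $0$. Choose a continuous $\delta\ge0$ that equals $1/k$ on $[a_k,b_k]$, is at most $1/k$ on $[a_k/2,2b_k]$, and vanishes elsewhere.

*Step 3: divergence.* For $n\in L_k$ we have $\delta(\lambda_n)=0$. Taking $t'=\lambda_n$ in (3.3) gives $\|x_{n+1}\|\le(1-\alpha_n)\|x_n\|$. So the iterate following $L_k$ has norm at most $e^{-k}$.

Now apply (3.4) to $I=K_k$. If at least $k$ runs have values in $[a_k,b_k]$, then $\Sigma\ge1$. Otherwise, let $t_n'=t_n$ when $t_n\in[a_k,b_k]$, and $t_n'=0$ when not. The sequence $t'_n$ is constant on each interval of a partition of $K_k$ into at most $2k$ intervals. Moreover,

$$|\alpha_n-r_nt_n'|\le|\alpha_n-r_nt_n|+a_kr_n.$$

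This is clear when $t_n\le b_k$. When $t_n>b_k\ge2\lambda_n$, it holds because $|\alpha_n-r_nt_n|\ge\alpha_n$. Hence $\varepsilon\le\Delta_{2k}(K_k)\le\Sigma+\varepsilon/2$.

In both cases, the iterate following $K_k$ has norm at least $\varepsilon/8$. Therefore $\{x_n\}$ diverges.

(ii) Since (S) fails, there are $\varepsilon\in(0,1)$ and positive numbers $\mu_k\to0$ such that

$$\delta_k:=\sup_Q\big(\varepsilon\mu_k\rho(Q)-\Delta(Q,\mu_k)\big)\to0.$$

We may assume that every $\delta_k$ is finite. On $F=\ell^\infty$, define

$$(W_sy)(k)=\min\{y_+(k)-s\mu_k,\ y_-(k)+s\mu_k\}+s\varepsilon\mu_k,\qquad \Pi V=\max\{V,0\}.$$

Lemma 2.6 applies, and

$$x_{n+1}(k)=\max\big\{0,\ (1-\alpha_n)x_n(k)+\varepsilon\mu_kr_n-|\alpha_n-\mu_kr_n|\big\}.$$

By induction,

$$0\le x_n(k)\le\max_{i\le n}\big(\varepsilon\mu_k\rho([i,n))-\Delta([i,n),\mu_k)\big)\le\delta_k.$$

For fixed $k$, we eventually have $\lambda_n\le(1-\varepsilon)\mu_k$, and then $x_{n+1}(k)\le(1-\alpha_n)x_n(k)$. So each coordinate tends to zero. Since $\delta_k\to0$, it follows that $\|x_n\|\to0$.

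On the other hand, for small $\lambda$,

$$z_\lambda(k)=\lambda^{-1}\max\{0,\ \varepsilon\mu_k-|\lambda-\mu_k|\}.$$

Each coordinate tends to zero as $\lambda\to0$, while $z_{\mu_k}(k)=\varepsilon$ for large $k$. Hence the path does not converge in norm. Finally, $J_10=0$, so (1.1) is solvable. □

Combining Theorems 3.1–3.3 gives the following characterization.

**Corollary 3.1.** *Fix parameters satisfying (P), and consider all Banach spaces and all data satisfying (H) and (E). Convergence of the path always implies strong convergence of (1.2) if and only if (R) holds. The reverse implication always holds if and only if (S) holds.*

By Lemma 2.4, for constant steps the two kinds of convergence are equivalent when $\alpha_n=1/(n+2)$. Neither implies the other when $\alpha_n=1/((n+2)\log(n+2))$, although these weights satisfy (a).

The same tools give sharp rates.

**Theorem 3.4.** *Let $r_n\equiv r\in(0,\beta]$, $e_n=0$, and $\alpha_n=cn^{-p}$ for large $n$, where $c>0$ and $0<p\le1$. For $0<\gamma\le1$, put*

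$$\sigma=\min\Big\{p\gamma,\ \frac{1-p+p\gamma}2\Big\}.$$

*(i) Assume (H) and $\|z_\lambda-\bar x\|=O(\lambda^\gamma)$. If $p=1$, assume also $c\nu>\gamma/2$. Then $\|x_n-\bar x\|=O(n^{-\sigma})$.*

*(ii) There are data satisfying (H) in $C[0,1]\times C[0,1]$ for which $\|z_\lambda\|\le\lambda^\gamma$ for small $\lambda$ and $\liminf_nn^\sigma\|x_n\|>0$.*

*Proof.* (i) Divide the large integers into consecutive intervals $Q=[i,j)$ of length $\ell=\lceil i^{p-p\gamma+\sigma}\rceil$. The exponent lies in $(0,1)$. Hence $j/i\to1$ and $\omega(Q)\sim c\,i^{\sigma-p\gamma}$, which is bounded. Since $2\sigma\le1-p+p\gamma$,

$$\Delta(Q,\lambda_i)=O(\ell^2i^{-p-1})=O(i^{-p\gamma}).$$

Also $\|z_{\lambda_i}-\bar x\|=O(i^{-p\gamma})$. Put $d_n=\|x_n-\bar x\|$. Applying (2.2) with $\lambda=\lambda_i$, we obtain

$$d_n\le e^{-\nu\omega([i,n))}d_i+O(i^{-p\gamma})\qquad(i\le n\le j). \tag{3.5}$$

We have $(j/i)^\sigma\le e^{\sigma\ell/i}$ and $\sigma\ell/i\sim(\sigma/c)\,i^{p-1}\omega(Q)$. Since either $p<1$ or $c\nu>\sigma$, there are $\nu',K>0$ such that, for large $i$,

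$$j^\sigma d_j\le e^{-\nu'\omega(Q)}\,i^\sigma d_i+K\omega(Q).$$

As $\omega(Q)$ is bounded, $i^\sigma d_i$ stays bounded along the endpoints. Inequality (3.5) extends the bound to all $n$.

(ii) Use the operator $B_\delta$ and the data from the proof of Theorem 3.3(i), with $\delta(t)=t^\gamma$. The estimate for the path is (3.2).

For large $j$, choose $I=[i,j)$ with $\frac12\le\omega(I)\le1$. Then $I$ has length comparable to $j^p$. On $I$, $\alpha_n$ is comparable to $j^{-p}$, and $\alpha_n-\alpha_{n+1}$ to $j^{-p-1}$. Below, $c_1,c_2,\dots$ are positive constants independent of $j$.

Take the sequence in (3.4), and call a run *active* if $t_n\ge\lambda_n/2$ for at least one of its indices. Each index of an inactive run contributes at least $\alpha_n/2$ to $\Sigma$. If the inactive runs cover half of $I$, then $\Sigma\ge c_1$.

Otherwise the active runs cover half of $I$. An active run of length $\ell$ and value $t$ has $\delta(t)\ge c_2j^{-p\gamma}$. Pairing its indices at distance $\lceil\ell/2\rceil$ gives $\sum|\alpha_n-rt|\ge c_3(\ell^2-1)j^{-p-1}$. So the run contributes at least

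$$c_4\big(j^{-p\gamma}+\ell^2j^{-p-1}\big)\ge c_4\max\big\{j^{-p\gamma},\ \ell\,j^{-(1+p+p\gamma)/2}\big\}.$$

Summing over the active runs gives $\Sigma\ge c_5j^{-\sigma}$. The conclusion follows from (3.4). □

We next give three settings in which the path is known to converge.

**Corollary 3.2.** *Let $E$ be uniformly smooth. Assume (H), (P), (E), $r>0$ and $(A+B)^{-1}(0)\ne\emptyset$. If either (R) holds or $\sum(|\alpha_{n+1}-\alpha_n|+|r_{n+1}-r_n|)<\infty$, then (1.2) converges strongly to $\bar x=Proj_{(A+B)^{-1}(0)}f(\bar x)$.*

*Proof.* With $t=r\lambda$, the point $w=(1-t)z_\lambda+tf(z_\lambda)$ satisfies $z_\lambda=T_rw$ and $w=tf(T_rw)+(1-t)T_rw$. Lemma 2.5, with $g=f\circ T_r$, shows that $z_\lambda\to\bar x$. Apply Theorem 3.1. □

In the setting of [13], $I-\beta A$ is nonexpansive for $\beta=(q\alpha/K_q)^{1/(q-1)}$, by the first estimate in the proof of [13, Theorem 3.1]. Conditions (a)–(c) imply (P), (E) and $r>0$. Thus Corollary 3.2 contains that theorem.

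The next corollary uses semialgebraicity as Bewley and Kohlberg [2] did for stochastic games.

**Corollary 3.3.** *Let $E=\mathbb R^d$ with any norm. Assume (H), (P), (E) and (R). If $A$, $B$ and $f$ have semialgebraic graphs and (1.1) is solvable, then (1.2) converges to a solution. If, moreover, the steps are constant, $e_n=0$, and $\alpha_n=cn^{-p}$ for large $n$ with $0<p\le1$, then $\|x_n-\bar x\|=O(n^{-\sigma})$ for some $\sigma>0$, where $\bar x$ is the limit.*

*Proof.* By Lemma 2.1 and the Tarski–Seidenberg theorem, $\lambda\mapsto z_\lambda$ is a bounded semialgebraic curve. Such a curve has a Puiseux expansion at $0$ [3]. Hence $\|z_\lambda-\bar x\|=O(\lambda^\gamma)$ for some $\bar x$ and some $\gamma\in(0,1]$. Apply Theorem 3.1(i). For the rate, apply Theorem 3.4(i), decreasing $\gamma$ if necessary. □

Let $X$ be a compact metric space and let $h:X\times X\to\mathbb R$ be continuous. Davini, Fathi, Iturriaga and Zavidovique [7] proved that there is a unique constant $h_0$ with the following property. For the Lax–Oleinik operator

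$$(Tv)(x)=\min_{y\in X}\{v(y)+h(y,x)\}+h_0,$$

the solutions of $v=T((1-\lambda)v)$ converge uniformly, as $\lambda\to0$, to a fixed point $v_0$ of $T$.

**Corollary 3.4.** *Let $r_n\equiv1$, and let $\{\alpha_n\}$ satisfy (P) and (R), for example $\alpha_n=1/(n+2)$. For every $x_0\in C(X)$ and all errors in $C(X)$ satisfying (E), the sequence $x_{n+1}=T((1-\alpha_n)x_n)+e_n$ converges uniformly to $v_0$.*

*Proof.* Apply Theorem 3.1(i) with $C=E=C(X)$, $A=I-T$, $B=0$, $\beta=1$ and $f=0$. □

We finish with an example showing that convergence of the steps cannot be dropped from (P).

**Example 3.1.** In Lemma 2.6, take $F=\mathbb R$, $W_sy=\max\{y_+,y_-\}$ and $\Pi=I$. Let $Ay=(y_+-y_-,\ y_--y_+)$, $\beta=1$, $f\equiv u$, $x_0=0$ and $e_n=0$. For every $r\in[0,1]$, the path is constant and equals $|1-2r|$. The iterates satisfy

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n|1-2r_n|.$$

Put $\alpha_n=r_n/(n+2)$, and let $r_n$ alternate between $\frac12$ and $1$ on consecutive intervals whose weights $\omega$ tend to infinity. Conditions (R) and (S) hold by Lemma 2.4(i), whose proof does not use convergence of the steps. Nevertheless, both $0$ and $1$ are cluster points of $\{x_n\}$.
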